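# A Secant Method of Optimal Efficiency, up to an Absolute Constant, for Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inclusions $0\in f(x)+g(x)+F(x)$ in $\mathbb R^n$, where $f$ is locally Lipschitz and subanalytic, $g$ is differentiable at a solution with a quadratic remainder, and $F$ has closed graph. One linearization, attached to a generic direction, is assumed to be metrically regular. Let $q$ be the index of the Puiseux expansion of $f$ in this direction and let $E=\frac1n\log(1+\sqrt{n/q})$. We give a secant-type method which uses only values of $f+g$. Near the solution, it admits a sequence which reaches accuracy $\varepsilon$ after at most $(36+o(1))E^{-1}\log\log(1/\varepsilon)$ values. If the solution of the linearized inclusion is isolated, taking the nearest solution of each subproblem produces such a sequence. For every $n$ and $q$, no deterministic method based on function values improves the worst-case asymptotic count by more than an absolute factor. A variant using more values converges R-quadratically with one linearized inclusion per step.

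## 1 Introduction

This paper concerns the approximation of a solution $x^*$ of
$$0\in f(x)+g(x)+F(x),\tag{1}$$
where $f,g:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\rightrightarrows\mathbb R^n$. This model goes back to Robinson [19] and covers equations, complementarity problems and variational inequalities.

Building on [13], Cabuzel and Piétrus [7] considered, for $f$ locally Lipschitz and subanalytic, the Newton-secant iteration
$$0\in f(x_k)+g(x_k)+(\Delta f(x_k)+[x_{k-1},x_k,g])(x_{k+1}-x_k)+F(x_{k+1}),\tag{2}$$
with $\Delta f(x_k)$ in the Clarke Jacobian $\partial^\circ f(x_k)$. They assume that $g$ has bounded second order divided differences, that the partial linearizations given by all the matrices of $\partial^\circ f(x^*)$ are metrically regular, and that a certain product of constants is less than one. Their Theorem 3 then provides a sequence such that
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|\max\{\|x_k-x^*\|^\gamma,\|x_{k-1}-x^*\|\}.\tag{3}$$
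The exponent $\gamma>0$ comes from the semismoothness theorem of Bolte, Daniilidis and Lewis [4], and can be arbitrarily small.

Later works treat inexact steps, other approximations and weaker regularity conditions [1, 8, 9, 10, 11, 14]. In particular, the smallness condition is known to be unnecessary for Newton's method [10, 11]. For a general subanalytic $f$, these results still use generalized derivatives, and the guaranteed order is at most $1+\gamma$. Potra, Qi and Sun [18] obtained superlinear secant methods for semismooth equations in one variable and for some composite systems.

Our aim is to find how many function values are needed to solve (1). If $\hat x_N$ is the approximation available after $N$ values, we call
$$\liminf_{N\to\infty}\frac1N\log\log\frac1{\|\hat x_N-x^*\|}$$
the *efficiency*. This is the classical logarithm of the order per evaluation (see [5]). We prove, under assumptions weaker than those of [7], that the best efficiency which can be guaranteed lies between $E/36$ and $16E$, where
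$$E=E(n,q)=\frac1n\log\Big(1+\sqrt{n/q}\Big)$$
and $q$ is the index of Definition 2 below. Up to absolute constants, the asymptotic number of values is therefore
$$\sqrt{nq}\,\log\log\frac1\varepsilon\quad\text{if }q\ge n,\qquad \frac{n}{\log(1+n/q)}\log\log\frac1\varepsilon\quad\text{if }q\le n.$$
In comparison, if a Jacobian is counted as $n$ values, (2) may need a number of values of order $nq\log\log(1/\varepsilon)$ (Example 1).

Two classical ideas enter our method. The reuse of one matrix for several steps is due to Shamanskii [20] and was optimized by Brent [5] for smooth systems. Extrapolation in fractional powers is used in the endgames of homotopy methods [16]; see [15] for a recent superlinear result on singular analytic systems. We combine them by evaluating $f+g$ only in a thin cone issued from $x^*$, and by extrapolating old divided differences. The lower bound follows the adversary principle of Brent, Winograd and Wolfe [6] for smooth scalar equations. Its dependence on $n$ comes from a matrix construction.

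The paper is organized as follows. Section 2 gathers the tools. Section 3 describes the method and proves its convergence, and Section 4 proves the lower bound. Section 5 presents two variants: the first has order two, whatever $\gamma$ is, and the second does not require knowledge of $q$.

## 2 Preliminary Results

Vector norms are Euclidean and matrix norms are the induced ones. We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, and $e_1,\dots,e_n$ for the canonical basis.

### 2.1 Divided Differences

**Definition 1.** For $h:\mathbb R^n\to\mathbb R^n$ and $\varepsilon>0$, we denote by $D_\varepsilon h(y)$ the matrix with columns $(h(y+\varepsilon e_i)-h(y))/\varepsilon$, $1\le i\le n$.

This first order divided difference costs $n+1$ values of $h$.

### 2.2 Subanalytic Functions along a Direction

We refer to [3] for the basic properties of subanalytic sets and functions.

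**Definition 2.** Let $q\ge1$ be an integer and $v\ne0$. The function $f$ has an *expansion of index $q$ at $x^*$ in the direction $v$* if there is a map $\Phi$, analytic near $(0,v)$, such that
$$f(x^*+u^qw)=f(x^*)+u^q\Phi(u,w)$$
for small $u\ge0$ and $w$ close to $v$. We then set $A_v=\nabla_w\Phi(0,v)$.

We use Pawłucki's Puiseux theorem with parameters [17] in the following form. If $H$ is a continuous subanalytic map on $B_1(0)\times[0,t_0]$, there are an integer $q\ge1$ and a closed subanalytic set $Z$ of dimension less than $n$ such that, for each $v\in B_1(0)\setminus Z$, the map $(u,w)\mapsto H(w,u^q)$, $u\geq 0$, extends analytically to a neighborhood of $(0,v)$.

**Proposition 1.** *If $f$ is locally Lipschitz and subanalytic, there is an integer $q$ such that $f$ has an expansion of index $q$ at $x^*$ in almost every direction $v\in B_1(0)$.*

*Proof.* Apply the theorem to $H(w,t)=f(x^*+tw)-f(x^*)$. The Lipschitz property gives $H(w,u^q)=O(u^q)$, so the analytic extension is divisible by $u^q$. ∎

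**Lemma 1.** *In the situation of Definition 2, if $t>0$ and $\|d\|/t$ are small, then*
$$f(x^*+d+tv)=f(x^*)+\int_0^t\nabla_w\Phi(s^{1/q},v)v\,ds+\nabla_w\Phi(t^{1/q},v)d+O(\|d\|^2/t).$$
*If $f$ is locally Lipschitz, then $A_v\in\partial^\circ f(x^*)$.*

*Proof.* The left-hand side equals $f(x^*)+t\Phi(t^{1/q},v+d/t)$. By Taylor's formula in $w$, this is
$$f(x^*+tv)+\nabla_w\Phi(t^{1/q},v)d+O(\|d\|^2/t).$$
In particular $\nabla f(x^*+tv)=\nabla_w\Phi(t^{1/q},v)$. Integration along the ray gives the first assertion, and letting $t\to0$ gives the second. ∎

*Example 1.* Let $f_i(x)=x_i+|x_i|^{1+1/q}$, $g=0$, $F=\{0\}$ and $x^*=0$. Definition 2 holds with index $q$ in every direction without zero coordinate. Iteration (2) sends a positive coordinate $\xi$ to
$$\frac{\xi^{1+1/q}}{q+(q+1)\xi^{1/q}},$$
so its order is exactly $1+1/q$. If a step is counted as $n+1$ values, its efficiency is $\log(1+1/q)/(n+1)\le1/(nq)$.

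### 2.3 Metrically Regular Maps

**Definition 3.** A map $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with $0\in T(x^*)$ is *metrically regular around $(x^*,0)$* with constant $\kappa$ if
$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\operatorname{dist}(y,T(x))$$
for all $(x,y)$ close to $(x^*,0)$.

The next lemma is a standard form of the Lyusternik–Graves argument [12].

**Lemma 2.** *Let $F$ have closed graph, and let $T(x)=b+A(x-x^*)+F(x)$ be metrically regular around $(x^*,0)$ with constant $\kappa$. There is $\eta>0$ such that, whenever $\|r\|\le\eta$ and $\|M-A\|\le\eta$, the inclusion*
$$0\in b+r+M(x-x^*)+F(x)\tag{4}$$
*has a solution with $\|x-x^*\|\le2\kappa\|r\|$. If $x^*$ is isolated in $T^{-1}(0)$, one can choose $\eta$ so that every solution of (4) in $B_\eta(x^*)$ satisfies this inequality.*

*Proof.* Put $\omega(x)=-r-(M-A)(x-x^*)$, so that (4) reads $\omega(x)\in T(x)$. Take $\eta$ small, with $\kappa\eta\le1/2$. Starting from $\xi_0=x^*$, let $\xi_{i+1}$ be a point of $T^{-1}(\omega(\xi_i))$ nearest to $\xi_i$. By induction, metric regularity gives $\|\xi_{i+1}-\xi_i\|\le2^{-i}\kappa\|r\|$. The limit belongs to $B_{2\kappa\|r\|}(x^*)$ and solves (4), since the graph of $T$ is closed.

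In the isolated case, a solution $x\in B_\eta(x^*)$ satisfies
$$\|x-x^*\|=\operatorname{dist}(x,T^{-1}(0))\le\kappa\|r\|+\tfrac12\|x-x^*\|.\qquad∎$$

## 3 A Secant-Type Method with Memory

### 3.1 Description of the Method and Assumptions

Let $x^*$ be a solution of (1) and put $h=f+g$. Our assumptions are the following.

- $(\mathcal H1)$ $f$ has an expansion of index $q$ at $x^*$ in a direction $v$.
- $(\mathcal H2)$ There is a matrix $G$ such that $g(x)=g(x^*)+G(x-x^*)+O(\|x-x^*\|^2)$.
- $(\mathcal H3)$ $F$ has closed graph and, with $A=A_v+G$, the map $T(x)=h(x^*)+A(x-x^*)+F(x)$ is metrically regular around $(x^*,0)$.

For the assertions on the choice of the iterates, we add:

- $(\mathcal H4)$ $x^*$ is isolated in $T^{-1}(0)$.

*Remark 1.* The assumptions of [7, Theorem 3] imply $(\mathcal H1)$–$(\mathcal H3)$ for almost every $v\in B_1(0)$. Proposition 1 gives $(\mathcal H1)$. If the second order divided differences of $g$ are bounded by $K_2$, their definition, applied to the triples $(x,y,x')$ and $(y,x',y')$, gives
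$$\|[x,y,g]-[x',y',g]\|\le K_2(\|x-x'\|+\|y-y'\|)$$
for four distinct points. Passing through an auxiliary pair extends this to all $x\neq y$ and $x'\ne y'$. Hence $g$ is strictly differentiable at $x^*$ and satisfies $(\mathcal H2)$. Finally, $A_v\in\partial^\circ f(x^*)$, so [7] assumes the metric regularity of $f(x^*)+A_v(\cdot-x^*)+g+F$. By the Lyusternik–Graves theorem [12], this property is preserved when $g$ is replaced by its strict linearization.

Our assumptions involve only one matrix of $\partial^\circ f(x^*)$ and no smallness condition. The function $g$ may be discontinuous away from $x^*$. Moreover, the method only uses $h$, so a Lipschitz subanalytic perturbation with a kink at $x^*$ can be included in $f$.

We fix the numbers
$$m=\big\lceil\sqrt{q/n}\,\big\rceil,\qquad \alpha=\frac m{12q},\qquad\Lambda=1+n\alpha.$$
Given $\tau\in(0,1)$, we set, for $j\ge1-m$,
$$\tau_j=\tau^{\Lambda^j},\qquad\rho_j=\tau_j^\alpha,\qquad u_j=\tau_j^{2/(3q)}.$$
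The steps are grouped in cycles of length $n$. For $k=jn+i$ with $j\ge0$ and $0\le i<n$, we set
$$\varepsilon_k=\tau_j\rho_j^{\,i},\qquad t_k=\varepsilon_k\rho_j^{-3/2}.$$
Note that $\varepsilon_{k+1}=\rho_j\varepsilon_k$, also when $i=n-1$.

At the beginning of cycle $j$, we compute one divided difference,
$$D_j=D_{\tau_j}h\big(x_{jn}+\tau_j^{2/3}v\big).$$
The matrices $D_{1-m},\dots,D_{-1}$ are computed beforehand by the same formula, with $x_0$ in place of $x_{jn}$. Let $J_j$ be the matrix polynomial of degree less than $m$ such that
$$J_j(u_i)=D_i\qquad(j-m<i\le j).$$
The $n$ steps of the cycle are
$$0\in h(x_k+t_kv)-\int_0^{t_k}J_j(s^{1/q})v\,ds+J_j(t_k^{1/q})(x_{k+1}-x_k)+F(x_{k+1}).\tag{5}$$
The integral is an explicit sum of $m$ terms. Each step (5) uses one new value of $h$, and a whole cycle uses $2n+1$ values.

### 3.2 Convergence Results

**Theorem 1.** *Under $(\mathcal H1)$–$(\mathcal H3)$, there is $\bar\tau>0$ such that, for every $\tau\in(0,\bar\tau]$ and every $x_0\in B_\tau(x^*)$, there exists a sequence satisfying (5) and*
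$$\|x_k-x^*\|\le\varepsilon_k\qquad(k\ge0).\tag{6}$$
*In particular $\|x_{jn}-x^*\|\le\tau^{\Lambda^j}$, and the efficiency is at least*
$$\frac{\log\Lambda}{2n+1}\ge\frac{E(n,q)}{36}.$$
*If $(\mathcal H4)$ also holds, then (6) is true for every sequence in which $x_{k+1}$ is a solution of (5) nearest to $x_k$.*

We first show that the stored divided differences predict the Jacobian on the part of the ray which has not yet been visited. In this subsection the constants, including those in $O(\cdot)$, are independent of $\tau$, $j$ and $k$.

Put $J(u)=\nabla_w\Phi(u,v)+G$. This function is analytic near $0$ and $J(0)=A$. By Lemma 1 and $(\mathcal H2)$, for $t$ and $\|d\|/t$ small,
$$h(x^*+d+tv)=h(x^*)+\int_0^tJ(s^{1/q})v\,ds+J(t^{1/q})d+O\Big(\frac{\|d\|^2}t+t^2\Big).\tag{7}$$

**Proposition 2.** *Let $\tau$ be small and $j\geq0$. If $\|x_{in}-x^*\|\le\tau_i$ for $0\le i\le j$, then*
$$\|J_j(u)-J(u)\|\le C\rho_j^3\qquad(0\le u\le u_j).$$

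*Proof.* For $i<0$ we also have $\|x_0-x^*\|\le\tau_i$. Hence, for every $i\le j$, the points used in $D_i$ have the form $x^*+d+\tau_i^{2/3}v$ with $\|d\|\le2\tau_i$. At these points the remainder in (7) is $O(\tau_i^{4/3})$. Taking differences, we get
$$D_i=J(u_i)+O(\tau_i^{1/3}).$$

For small $\tau$ we have $u_{i+1}\le u_i/2$ for all $i\ge1-m$. Thus, on $[0,u_j]$, the Lagrange polynomials of the nodes $u_{j-m+1},\dots,u_j$ satisfy
$$\prod_{l\ne i}\frac{|u-u_l|}{|u_i-u_l|}\le\prod_{l\ne i}\frac{u_l}{\max\{u_i,u_l\}/2}\le2^{m-1}.\tag{8}$$
The interpolation error for the exact values $J(u_i)$ is $O(u_{j-m+1}^m)$. Since $m\le q$, it follows that
$$\|J_j(u)-J(u)\|=O\big(\tau_{j-m+1}^{2m/(3q)}+\tau_{j-m+1}^{1/3}\big)=O\big(\tau_{j-m+1}^{4\alpha}\big)=O\big(\rho_j^{4\Lambda^{1-m}}\big).$$
Finally, $m(m-1)\le2(m-1)^2\le2q/n$, so that
$$\Lambda^{m-1}\le\exp\Big(\frac{nm(m-1)}{12q}\Big)\le\exp(1/6)<\frac43.$$
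The last exponent of $\rho_j$ is therefore at least $3$. ∎

*Proof of Theorem 1.* We argue by induction. Suppose that (6) holds up to an index $k$ of cycle $j$, and put $d=x_k-x^*$. Since $\alpha\le1/12$,
$$t_k\le\tau_j^{7/8}\le\tau_j^{2/3}\le\rho_j^3,\qquad \|d\|/t_k\le\rho_j^{3/2}.$$
In particular $t_k^{1/q}\le u_j$, and both (7) and Proposition 2 apply.

Inclusion (5) has the form (4), with $b=h(x^*)$, $M=J_j(t_k^{1/q})$ and
$$r=h(x^*+d+t_kv)-h(x^*)-\int_0^{t_k}J_j(s^{1/q})v\,ds-Md.$$
We obtain $\|M-A\|=O(\rho_j^3+u_j)$ and
$$\|r\|=O\Big(\rho_j^3(t_k+\varepsilon_k)+\frac{\varepsilon_k^2}{t_k}+t_k^2\Big)=O(\rho_j^{3/2}\varepsilon_k)=O(\rho_j^{1/2}\varepsilon_{k+1}).$$
Since $\rho_j\le\rho_0$ and $u_j\le u_0$, a single choice of $\bar\tau$ ensures that Lemma 2 applies and that $2\kappa\|r\|\le\varepsilon_{k+1}$ at every step. This gives $x_{k+1}$ satisfying (6).

The solution set of (5) is closed. A solution nearest to $x_k$ is within $2\varepsilon_k$ of $x_k$, hence in $B_{3\tau}(x^*)$. Under $(\mathcal H4)$ and for $3\bar\tau\le\eta$, it satisfies (6) by the second part of Lemma 2.

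The point $x_{jn}$ is available after $(m-1)(n+1)+j(2n+1)$ values, so the efficiency is at least $(\log\Lambda)/(2n+1)$. By concavity,
$$\log\Lambda\ge\log\Big(1+\tfrac1{12}\sqrt{n/q}\Big)\ge\tfrac1{12}\log\Big(1+\sqrt{n/q}\Big).$$
We conclude with $2n+1\le3n$. ∎

## 4 The Study of Optimality

### 4.1 The Test Problems and the Lower Bound

The lower bound already holds for well-conditioned equations, that is, with $g=0$ and $F=\{0\}$. For $y\in\mathbb R^n$, put
$$\check y=\frac y{\max\{1,\|y\|\}},\qquad u(y)=\|\check y\|^{1/q},\qquad\tilde y=(\|\check y\|,\check y)\in\mathbb R^{n+1}.$$
Let $\Psi$ be a matrix function with $n+1$ columns, holomorphic on the disc $|u|<2$ and real on the real axis. Write $\|\Psi\|_\infty$ for its supremum norm on this disc. Cauchy's inequality gives $\|\Psi'\|\le\|\Psi\|_\infty$ on $[0,1]$. Differentiating on the punctured unit ball, we see that
$$y\mapsto\Psi(u(y))\tilde y\quad\text{is Lipschitz with constant }3\|\Psi\|_\infty.\tag{9}$$

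We denote by $\mathcal F_{n,q}$ the family of the maps $f=X^{-1}$, where
$$X(y)=y+c+\Psi(u(y))\tilde y,\qquad c\in\mathbb R^n,\quad\|\Psi\|_\infty\le1/6.\tag{10}$$
By (9), $X$ differs from the identity by a $\frac12$-Lipschitz map. Hence $f$ is a subanalytic bi-Lipschitz bijection, whose only zero is $x^*=c$.

These maps satisfy $(\mathcal H1)$–$(\mathcal H4)$ with index $q$ for every $v\ne0$. Indeed, for small $u>0$, the equation $X(u^q\phi)=c+u^qw$ reads
$$w=\phi+\Psi(u\|\phi\|^{1/q})(\|\phi\|,\phi).$$
At $(u,w)=(0,v)$ this has a nonzero solution $\phi$, and the derivative in $\phi$ is within $1/2$ of the identity. The analytic implicit function theorem gives $\phi=\Phi(u,w)$, with $A_v$ invertible. For fixed $v$ all the bounds are uniform, so Theorem 1 applies to the whole family with one value of $\bar\tau$.

A *deterministic method* chooses each evaluation point, and each approximation $\hat x_N$, as an arbitrary function of the values already received. Its memory and its arithmetic work are unrestricted.

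**Theorem 2.** *Let $n,q\ge1$ and $\tau>0$. For every deterministic method based on values of $f$, there are $f\in\mathcal F_{n,q}$, with zero $x^*\in B_\tau(0)$, and $b>0$ such that*
$$\|\hat x_N-x^*\|\ge\exp\big(-b\exp(16E(n,q)N)\big)\qquad(N\ge0).$$
*In particular, no such method guarantees an efficiency greater than $16E(n,q)$.*

### 4.2 Proof of the Lower Bound

We let the method also evaluate $f$ at its approximations. If $x_0,x_1,\dots$ now denote all the evaluation points, we can arrange that $\hat x_N=x_{2N}$. We shall construct the answers $y_k\ne0$ together with maps $X_k$ of the form (10), such that $X_0$ is the identity and $X_k(y_i)=x_i$ for $i<k$.

We first describe perturbations which preserve the previous answers. The matrix factors below are of the kind used in tangential interpolation and matrix Padé approximation (see [2]).

Let $e_0=(1,0,\dots,0)\in\mathbb R^{n+1}$, $\Theta_0=I_{n+1}$ and $\chi_0(u)=u^{-q}e_0$. Once $y_k$ is known, put $\nu_k=u(y_k)\in(0,1]$. Let $p_k$ be the unit vector in the direction of $\Theta_k(\nu_k)^T\tilde y_k$, with $p_k=0$ if this vector vanishes. Define
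$$\Theta_{k+1}(u)=\Theta_k(u)\big(I-p_kp_k^T+(u-\nu_k)p_kp_k^T\big),$$
$$\chi_{k+1}(u)=(I-p_kp_k^T)\chi_k(u)+p_kp_k^T\,\frac{\chi_k(u)-\chi_k(\nu_k)}{u-\nu_k}.$$
By induction, $\chi_k$ is a vector polynomial in $1/u$ of degree at most $q$, without constant term, and $\tilde y_i^T\Theta_k(\nu_i)=0$ for $i<k$. Moreover,
$$\Theta_{k+1}\chi_{k+1}=\Theta_k\chi_k-\Theta_kp_kp_k^T\chi_k(\nu_k),$$
so $\psi_k=\Theta_k\chi_k-u^{-q}e_0$ is a polynomial in $u$. Set
$$\pi_k(y)=1+\tilde y^T\psi_k(u(y)).$$
For $y\ne0$ we have
$$\pi_k(y)=\tilde y^T\Theta_k(u(y))\chi_k(u(y)).\tag{11}$$
Thus $\pi_k(0)=1$ and $\pi_k(y_i)=0$ for $i<k$. We shall take
$$X_{k+1}=X_k+a_k\pi_k,\qquad a_k\in\mathbb R^n.$$
This moves the zero by $a_k$ and keeps the previous answers.

To measure these perturbations, put
$$|\chi|_r=\max_{u\in\mathbb C,\ |u|\ge r}\|\chi(u)\|,\qquad\beta_k=|p_k^T\chi_k(\nu_k)|.$$
For the functions $\chi$ considered here, the maximum is attained on $|u|=r$.

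**Lemma 3.** *Let $r>0$.*

(a) *If $\nu_k\ge2r$, then $|\chi_{k+1}|_r\le5|\chi_k|_r/\nu_k$.*

(b) *If $\nu_k<2r$, then $|\chi_{k+1}|_r\le|\chi_k|_r+3^q(|\chi_k|_r+\beta_k)/r$.*

*Proof.* In case (a), we have $\|\chi_k(\nu_k)\|\le|\chi_k|_r$, and $|u-\nu_k|\ge\nu_k/2$ on $|u|=r$. This gives the factor $1+4/\nu_k\le5/\nu_k$.

In case (b), the second term of $\chi_{k+1}$ is at most $(|\chi_k|_r+\beta_k)/r$ on $|u|=3r$. Its product with $u^q$ is a polynomial. By the maximum principle, its norm on $|u|=r$ is at most $3^q$ times this bound. ∎

Suppose that $|\chi_k|_r\le W_k$ for some $r\le1/4$ and $W_k\ge1$, and put
$$\delta_k=\frac1{24\cdot6^kW_k}.$$
Since $\|\Theta_k\|\le3^k$ on $|u|=2$, we have $\|\psi_k\|_\infty\le2\cdot3^kW_k$, that is,
$$\delta_k\|\psi_k\|_\infty\le2^{-k}/12.\tag{12}$$
Consequently, if $\|a_k\|\le\delta_k$ at every step, all the maps $X_k$ and their limit have the form (10).

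The next proposition chooses one answer.

**Proposition 3.** *With the notation above, for every point $x_k$ there are $t\ge\delta_k/4$ and a unit vector $d$ with the following properties.*

(a) *One can choose $a_k$ and $y_k$ such that $\|a_k\|\le\delta_k$, $\|y_k\|=t$ and $X_{k+1}(y_k)=x_k$.*

(b) *If $t<1$ and some unit vector $d'\perp d$ satisfies $\|\Theta_k(t^{1/q})^T(0,d')\|\ge\sigma>0$, the choice in (a) can be made so that $\beta_k\le9/(\sigma\delta_k)$.*

*Proof.* Let $\bar y=X_k^{-1}(x_k)$, and write $\bar y=\|\bar y\|d$ with $\|d\|=1$. Put
$$R=\tfrac12\delta_k|\pi_k(\bar y)|,\qquad t=\|\bar y\|+R/2.$$
By (9) and (12), the function $\delta_k\pi_k$ is $\frac14$-Lipschitz. Hence $2R\ge\delta_k-\|\bar y\|/4$, which gives $t\ge\delta_k/4$.

If $R=0$, take $y_k=\bar y$ and $a_k=0$. Then $\beta_k=0$ by (11), and both assertions hold.

Suppose $R>0$. Every $y\in B_R(\bar y)$ satisfies
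$$\|X_k(y)-x_k\|\le\tfrac32R,\qquad\tfrac74R\le\delta_k|\pi_k(y)|\le\tfrac94R.$$
Any such $y$ can thus be given as the answer, with $a_k=(x_k-X_k(y))/\pi_k(y)$. The choice $y_k=td$ proves (a).

For (b), consider the two points
$$y^\pm=\sqrt{t^2-R^2/16}\;d\pm\tfrac R4d'.$$
They have norm $t$ and lie in $B_R(\bar y)$. Since $\tilde y^+-\tilde y^-=\frac R2(0,d')$, one of them, which we take as $y_k$, satisfies $\|\Theta_k(\nu_k)^T\tilde y_k\|\ge\sigma R/4$. By (11),
$$\beta_k=\frac{|\pi_k(y_k)|}{\|\Theta_k(\nu_k)^T\tilde y_k\|}\le\frac9{\sigma\delta_k}.\qquad∎$$

*Proof of Theorem 2.* Set
$$\ell=\lceil n/2\rceil,\quad s=\sqrt{n/q},\quad\lambda=(1+2s)^2,\quad L_j=L_0\lambda^j,\quad S_j=L_0+\dots+L_j,$$
where $L_0$ will be large. We group the evaluations in blocks of length $\ell$, and show by induction on $j$ that the answers can be chosen with
$$\|y_k\|\ge\exp(-L_{j+1})\qquad(j\ell\le k<(j+1)\ell).\tag{13}$$

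Assume this for the blocks before $j$, and put
$$k_0=j\ell,\qquad r=\tfrac14\exp(-L_j/q),\qquad P=\prod_{i<k_0}\frac{\nu_i}5,\qquad\sigma=P^{1/\ell}\le1.$$
Then $\nu_i\ge4r$ for $i<k_0$, and
$$\log(1/P)\le\frac\ell qS_j+k_0\log5.\tag{14}$$
Applying Lemma 3(a) to all the previous steps, with the present $r$, gives $|\chi_{k_0}|_r\le W_{k_0}$, where $W_{k_0}=r^{-q}/P$.

We claim that, for $k_0\le k\le k_0+\ell-2$, the answer $y_k$ can be chosen so that $|\chi_{k+1}|_r\le W_{k+1}$, where
$$W_{k+1}=\frac{\Gamma^{k+1}W_k}{r\sigma},\qquad\Gamma=218\cdot3^q.\tag{15}$$
Take $t$ and $d$ from Proposition 3, and let $\nu=\min\{1,t\}^{1/q}$. If $\nu\ge2r$, the claim follows from Proposition 3(a) and Lemma 3(a).

Suppose $\nu<2r$, so that $t<1$. For $i<k_0$ we have $\nu_i/2\le|\nu-\nu_i|\le1$. Therefore $\Theta_{k_0}(\nu)$ has norm at most $1$, and its determinant is at least $P$ in absolute value. Its singular values $\sigma_1\ge\dots\ge\sigma_{n+1}$ thus satisfy
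$$P\le\sigma_{\ell+1}^{\,n+1-\ell}\le\sigma_{\ell+1}^{\,\ell},$$
which gives $\sigma_{\ell+1}\ge\sigma$.

Consider the vectors $\xi=(0,d')$ such that $d'\perp d$ and $\Theta_{k_0}(\nu)^T\xi$ is orthogonal to $p_{k_0},\dots,p_{k-1}$. They form a subspace of $\mathbb R^{n+1}$ of codimension at most $2+k-k_0\le\ell$. By the Courant–Fischer theorem, it contains a unit vector with $\|\Theta_{k_0}(\nu)^T\xi\|\ge\sigma$. The factors added since step $k_0$ are symmetric and fix $\Theta_{k_0}(\nu)^T\xi$, so
$$\Theta_k(\nu)^T\xi=\Theta_{k_0}(\nu)^T\xi.$$
Proposition 3(b) now gives $\beta_k\le216\cdot6^kW_k/\sigma$, and Lemma 3(b) proves the claim.

At the last index of the block we simply use Proposition 3(a). Every answer in the block then satisfies $\|y_k\|\ge\delta_k/4$. By (14) and (15), with constants $C,C'$ depending only on $n$ and $q$,
$$\begin{aligned}\log\frac1{\|y_k\|}&\le(q+\ell)\log\frac1r+2\log\frac1P+C(j+1)\\&\le L_j+3s^2S_j+C'(j+1).\end{aligned}$$
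We have $S_j\le L_j\lambda/(\lambda-1)$ and $4s^2\lambda\le(\lambda-1)^2$. Hence $3s^2S_j\le\frac34(\lambda-1)L_j$. Choose $L_0$ so large that $\exp(-L_0)\le\tau$ and $C'(j+1)\le\frac14(\lambda-1)L_j$ for all $j$. This proves (13).

By (12), the maps $X_k$ converge to a map $X$ of the form (10), and $X(y_k)=x_k$ for all $k$. When it is applied to $f=X^{-1}$, the method therefore produces exactly the points $x_k$. Since $W_k\ge\exp(L_0)$, the zero $x^*=\sum_k a_k$ belongs to $B_\tau(0)$. Finally,
$$\|x_k-x^*\|=\|X(y_k)-X(0)\|\ge\tfrac12\|y_k\|\ge\tfrac12\exp\big(-L_0\lambda^{1+k/\ell}\big).$$
As $\lambda^{1/\ell}\le(1+s)^{8/n}=\exp(8E)$, the choice $k=2N$ completes the proof. ∎

## 5 Two Variants of the Method

### 5.1 A Variant of Order Two

Method (5) saves function values, but its order per step may be lower than that of (2). When the subproblems are the expensive part, one can spend more values on a Richardson extrapolation and remove $\gamma$ from the rate. Here $f$ and $g$ are evaluated separately.

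Let $I=\{-q,\dots,-1\}\cup\{q,\dots,4q-1\}$, and define $c_0,\dots,c_{4q}$ by
$$\sum_{i=0}^{4q}c_i\zeta^i=\prod_{l\in I}\frac{\zeta-2^{-l/q}}{1-2^{-l/q}}.$$
We put $h_\varepsilon(x)=g(x)+\sum_ic_if(x+2^{-i}\sqrt\varepsilon\,v)$ and consider, for positive parameters $\varepsilon_k$,
$$0\in h_{\varepsilon_k}(x_k)+D_{\varepsilon_k}h_{\varepsilon_k}(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{16}$$

**Theorem 3.** *Under $(\mathcal H1)$–$(\mathcal H3)$, there are $C,\bar\varepsilon>0$ such that, whenever $\|x_k-x^*\|\le\varepsilon_k\le\bar\varepsilon$, inclusion (16) has a solution with*
$$\|x_{k+1}-x^*\|\le C\varepsilon_k^2.$$
*Under $(\mathcal H4)$, every solution nearest to $x_k$ has this property. In particular, for small $\tau$, the choice $\varepsilon_k=\tau^{1+2^k}$ gives, from every $x_0\in B_{\tau^2}(x^*)$, a sequence with $\|x_k-x^*\|\le\tau^{1+2^k}$.*

*Proof.* Let $s_i=2^{-i}\sqrt\varepsilon$. By construction, $\sum c_i=1$ and $\sum c_is_i^{l/q}=0$ for $l\in I$. For $\|d\|\le2\varepsilon$, $s=s_i$ and $u=s^{1/q}$, Taylor's formula gives
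$$f(x^*+d+sv)=f(x^*)+s\Phi(u,v)+\nabla_w\Phi(u,v)d+\frac1{2s}\nabla_w^2\Phi(u,v)(d,d)+O\Big(\frac{\|d\|^3}{s^2}\Big).$$
The remainder is $O(\varepsilon^2)$. The series $s\Phi(u,v)$ contains the powers $s^{l/q}$ with $l\ge q$, so its weighted sum is $O(\varepsilon^2)$. The series $s^{-1}\nabla_w^2\Phi(u,v)$ contains the powers with $l\ge-q$, so its weighted sum is $O(1)$. With $(\mathcal H2)$, we obtain
$$h_\varepsilon(x^*+d)=h(x^*)+M_\varepsilon d+O(\varepsilon^2),\qquad M_\varepsilon=\sum_ic_iJ(s_i^{1/q}),$$
and $M_\varepsilon\to A$ as $\varepsilon\to0$.

Thus (16) has the form (4), with $M=M_{\varepsilon_k}+O(\varepsilon_k)$ and $r=O(\varepsilon_k^2)$. Lemma 2 applies as in the proof of Theorem 1. The last assertion follows by induction from $\varepsilon_k^2=\tau\varepsilon_{k+1}$, for $\tau\le1/C$. ∎

If $\varepsilon_k$ is an upper estimate of $\|x_k-x^*\|$ which is exact up to a bounded factor, the theorem replaces (3) by $\|x_{k+1}-x^*\|\le C'\|x_k-x^*\|^2$.

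### 5.2 The Case of an Unknown Index

For $q'=1,2,\dots$ in turn, run (5) from $x_0$ with $q'$ in place of $q$, taking nearest solutions. Abandon a run as soon as (5) has no solution in $B_{2\varepsilon_k}(x_k)$.

**Proposition 4.** *Assume $(\mathcal H1)$–$(\mathcal H4)$, and let $h$ be Lipschitz near $x^*$. For small $\tau$ and $x_0\in B_\tau(x^*)$, this procedure converges to a solution $\bar x$ of (1), with efficiency, measured at $\bar x$, at least $E(n,q)/36$.*

*Proof.* For small $\tau$, all the runs with $q'\le q$ satisfy (8) and $\rho_0\le1/2$, and their evaluation points stay in a ball where $h$ is Lipschitz. By Theorem 1, the run with $q'=q$ is never abandoned. Hence some run with $q'\le q$ continues forever.

Its iterates converge to a point $\bar x$, with $\|x_k-\bar x\|\le4\varepsilon_k$. The matrices $D_j$ are bounded, so by (8) the polynomials $J_j$ are uniformly bounded on $[0,u_j]$. Passing to the limit in (5) shows that $\bar x$ solves (1). The abandoned runs use finitely many values, and $E(n,q')\ge E(n,q)$. ∎

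## 6 Conclusion

Under the metric regularity of one linearization, a subanalytic variational inclusion can be solved locally from function values with efficiency proportional to $\frac1n\log(1+\sqrt{n/q})$. Among deterministic methods based on values, this is optimal up to an absolute factor, jointly in the dimension and the index. The same assumptions give R-order two with one linearized inclusion per step.

These results are local and asymptotic, and they assume exact arithmetic. Without $(\mathcal H4)$ they assert the existence of a suitable sequence, as [7] does. We have not determined the sharp constant between $1/36$ and $16$, nor whether randomization can improve the efficiency.

## References

1. Amaral, V.S., Santos, P.S.M., Silva, G.N., Souza, S.: A modified Newton-secant method for solving nonsmooth generalized equations. Math. Model. Anal. 29, 347–366 (2024)
2. Beckermann, B., Labahn, G.: A uniform approach for the fast computation of matrix-type Padé approximants. SIAM J. Matrix Anal. Appl. 15, 804–823 (1994)
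3. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHES 67, 5–42 (1988)
4. Bolte, J., Daniilidis, A., Lewis, A.S.: Tame functions are semismooth. Math. Program. 117, 5–19 (2009)
5. Brent, R.P.: Some efficient algorithms for solving systems of nonlinear equations. SIAM J. Numer. Anal. 10, 327–344 (1973)
6. Brent, R.P., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. 20, 327–341 (1973)
7. Cabuzel, C., Piétrus, A.: Some results on subanalytic variational inclusions. In: Zelinka, I., et al. (eds.) Handbook of Optimization. ISRL, vol. 38, pp. 51–72. Springer (2013)
8. Cabuzel, C., Piétrus, A., Burnet, S.: Local convergence of exact and inexact Newton's methods for subanalytic variational inclusions. Rev. Mat. Teor. Apl. 22, 31–47 (2015)
9. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
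10. Cibulka, R., Dontchev, A.L., Geoffroy, M.H.: Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations. SIAM J. Control Optim. 53, 1003–1019 (2015)
11. Cibulka, R., Dontchev, A.L., Kruger, A.Y.: Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. 457, 1247–1282 (2018)
12. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer (2014)
13. Geoffroy, M.H., Piétrus, A.: Local convergence of some iterative methods for generalized equations. J. Math. Anal. Appl. 290, 497–505 (2004)
14. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. 31, 489–517 (2021)
15. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
16. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. 63, 391–409 (1992)
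17. Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. 32, 555–560 (1984)
18. Potra, F.A., Qi, L., Sun, D.: Secant methods for semismooth equations. Numer. Math. 80, 305–324 (1998)
19. Robinson, S.M.: Generalized equations and their solutions, part I: basic theory. Math. Programming Study 10, 128–141 (1979)
20. Shamanskii, V.E.: A modification of Newton's method. Ukrain. Mat. Zh. 19, 133–138 (1967)
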